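# Performative Stability Beyond the Worst Case: Gaussian Feedback of Any Strength Is Tractable

Claude

*Autonomous unpublished manuscript*

**Abstract.** Computing a performatively stable model becomes PPAD-hard as soon as the strength $\rho$ of the performative effects exceeds 1. We show that a Gaussian component of the feedback does not count toward this threshold. Let an adversary choose any convex domain, loss and distribution map with $\rho\le1$, and add a Gaussian polynomial shift of any fixed degree and strength. Given the two parts, an $\epsilon$-stable model can be computed in polynomial time for every fixed $\epsilon>0$, with high probability. If the adversary is allowed any $\rho>1$, the problem is PPAD-hard. The underlying result is a polynomial-time approximation scheme for variational inequalities whose operator is an *arbitrary* monotone map plus a Gaussian field. It requires no product structure, symmetry or potential function. The algorithm deforms the monotone part by a discrete mean curvature flow, solves the deformed problem by retraining, and walks back along approximate eigenvectors of a random matrix.

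## 1 Introduction

A model that is acted upon changes the data on which it will be judged. Perdomo et al. (2020) describe this feedback by assigning a distribution $\mathcal D(x)$ to each model $x$ in a convex set $\mathcal X$. A model is *performatively stable* if it minimizes the expected loss under the distribution it induces. Repeated retraining finds such a model when $\rho<1$, where $\rho$ compares the strength of the feedback with the curvature of the loss.

Anagnostides et al. (2026a) showed that this threshold is computational. Just above $\rho=1$, finding a stable model is PPAD-hard. This holds for linear shifts on the hypercube, and for nonlinear shifts on every well-bounded convex domain. Their ellipsoid method and the iteration of Diakonikolas (2025) reach accuracy $\epsilon$ only when $\rho\le1+O(\epsilon)$.

The hard shifts encode circuits, so one may hope that unstructured shifts are easier. Standard methods give no sign of this. Take the squared loss on the hypercube, and let the mean of the data be $b+\lambda Ax$, where $A$ has independent $N(0,1/d)$ entries. Then $\rho\approx2\lambda$, and the problem is far from monotone for large $\lambda$. Retraining becomes a random recurrent network, for which mean-field theory predicts chaos (Sompolinsky et al., 1988; Molgedey et al., 1992). This leads to the following question.

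> *Is performative stability hard because the feedback is strong, or only because it is adversarial?*

### 1.1 Our results

We study *semi-random* instances. An adversary fixes a performative prediction problem, with domain in the unit ball of $\mathbb R^d$ and strength $\rho_{\rm adv}$. An independent Gaussian polynomial shift is then added. Its degree and size are specified by a covariance function $\kappa$ (Section 2).

**Theorem 1.1.** *Fix any $\kappa$ and $\epsilon\in(0,1)$. For every semi-random instance with $\rho_{\rm adv}\le1$, an $\epsilon$-performatively stable point can be computed in time $d^{O(\epsilon^{-6})}$, with probability $1-o(1)$. The constant in the exponent depends on $\kappa$.*

The total strength of the feedback can thus be any constant. In particular, the squared loss with a purely random shift is tractable on every convex domain, with any smooth convex regularizer.

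**The threshold is exact.** For every $\kappa$ and every $\rho_{\rm adv}>1$, semi-random instances are PPAD-hard at some constant accuracy (Proposition 3.9). This direction is a short consequence of a theorem of Rubinstein (2016).

**Variational inequalities.** Theorem 1.1 follows from an algorithm for the variational inequality (VI) of $F-g$, where $F$ is any monotone operator and $g$ is the Gaussian field (Theorem 3.1). For example, $F$ may come from an arbitrary convex-concave game. To our knowledge, no polynomial-time algorithm was known over general convex sets even when $F$ is the identity and $g$ is linear.

**Techniques.** Algorithms for mean-field models usually rely on a product or spherical domain, which reduces their analysis to low-dimensional equations. An adversarial $F$ and $\mathcal X$ allow no such reduction. We use three ingredients instead.

1. We discretize mean curvature flow, in arbitrary codimension, so that each step is computable and preserves monotonicity.
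2. We show that a matrix built from the Jacobian is a submartingale along this flow. This bounds the discretization error independently of $d$.
3. We sample approximate eigenvectors of a Gaussian matrix so that they pass any given Lipschitz test, except with probability $e^{-d^{3/2}}$ over the matrix. This permits a union bound over all states of the algorithm.

**Scope.** The accuracy is a fixed constant relative to the radius of the domain. The two hardness results of Anagnostides et al. (2026a) quoted above concern finer accuracy, which we do not reach. Our algorithm is given the adversarial and random parts separately.

### 1.2 Related work

Anagnostides et al. (2026b) solve affine VIs on the Euclidean ball in polynomial time, and show that quadratic ones are PPAD-complete. Farina and Perdomo (2026) avoid the hardness of stability by allowing mixtures of models. We compute a single model.

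**Equilibria beyond the worst case.** Random bimatrix games are easy because they have equilibria of small support (Bárány et al., 2007), while smoothed ones remain hard (Boodaghians et al., 2020). The smoothed fixed point algorithm of Attias et al. (2025) takes time exponential in $d$. Fyodorov and Khoruzhenko (2016) and Stubenrauch et al. (2022) count equilibria of random systems. A coordinatewise form of our tuning condition in Lemma 3.4 appears in the determinant calculation of the latter paper.

**Spin glass algorithms.** Building a solution from small, nearly orthogonal increments is an idea of Subag (2021) and Montanari (2019). El Alaoui et al. (2021) connected it to stochastic control. The closest work is that of Montanari and Subag (2023), who solve Gaussian equations on the sphere by a two-phase algorithm. We borrow this two-phase outline. Our flow is motivated by the stochastic representation of mean curvature flow (Soner and Touzi, 2003) and by its preservation of contraction-type conditions on graphs (Tsui and Wang, 2004). Our proofs use no results from these papers.

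## 2 Preliminaries

**Notation.** We write $\|\cdot\|$ for the Euclidean and operator norms. For $d\times d$ matrices, let $\operatorname{tr}=\frac1d\operatorname{Tr}$, $\langle M,N\rangle=\operatorname{tr}M^\top N$ and $|M|^2=\langle M,M\rangle$. The vectors $\xi,\xi_0,\xi_1,\dots$ are independent $N(0,I/d)$, so $\mathbb E\|M\xi\|^2=|M|^2$. A *Ginibre matrix* is a $d\times d$ matrix with independent $N(0,1/d)$ entries.

Asymptotic notation refers to $d\to\infty$ along an arbitrary sequence of instances, with $\kappa$ and $\epsilon$ fixed. "Whp" means with probability $1-o(1)$, and $o_P(1)$ denotes a term whose norm tends to zero in probability. The symbols $\tilde O$ and $\tilde\Omega$ hide powers of $\log d$. Throughout,
$$\gamma=1/\log d.$$
We use Gaussian concentration and the Gaussian Poincaré inequality freely.

**Definition 2.1 (Approximate stability; Anagnostides et al., 2026a).** A point $x\in\mathcal X$ is *$\epsilon$-performatively stable* for a loss $\ell$ if $\langle \mathbb E_{z\sim\mathcal D(x)}\nabla_x\ell(x;z),\,y-x\rangle\ge-\epsilon$ for all $y\in\mathcal X$.

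**Definition 2.2 (Gaussian shift).** Let $\kappa(t)=\sum_{j=1}^Pa_j^2t^j$ be nonzero. The associated *Gaussian shift* is
$$g(x)=\sum_{j=1}^Pa_jA_j\,x^{\otimes j},$$
where the matrices $A_j\in\mathbb R^{d\times d^j}$ have independent $N(0,1/d)$ entries.

Equivalently, $g(x)=\mathbf A\phi(x)$, where $\mathbf A=(A_1,\dots,A_P)$ and $\phi(x)=(a_jx^{\otimes j})_j$. Note that $\langle\phi(x),\phi(y)\rangle=\kappa(\langle x,y\rangle)$. The standard net argument bounds each $A_j$ as a multilinear map. Hence, whp, $g$ and its first three derivatives have norm at most a constant $C_0=C_0(\kappa)$ on the ball of radius 3.

**Definition 2.3 (Semi-random instance).** An adversary chooses:

- a convex compact subset $\mathcal X$ of the unit ball;
- a loss $\ell_0(x;z_0)$ that is $\alpha$-strongly convex in $x$, with $\nabla_x\ell_0$ being $\beta$-Lipschitz in each argument;
- a distribution map $\mathcal D_0$ that is $L$-Lipschitz in the Wasserstein-1 distance.

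Set $\rho_{\rm adv}=L\beta/\alpha$. Then $g$ is drawn. Deploying $x$ produces data $(z_0,z_1)$ with $z_0\sim\mathcal D_0(x)$ and $\mathbb Ez_1=g(x)$. The loss is $\ell_0(x;z_0)-\langle x,z_1\rangle$.

For the squared loss, this amounts to translating the data by $g(x)$. In general, the expected gradient is $F-g$, where $F(x)=\mathbb E_{\mathcal D_0(x)}\nabla_x\ell_0(x;z_0)$. Strong convexity and Kantorovich–Rubinstein duality give the standard bound
$$\langle F(x)-F(y),x-y\rangle\ge(\alpha-L\beta)\|x-y\|^2 .$$
So $F$ is monotone when $\rho_{\rm adv}\le1$.

**Assumption 2.4 (Access).** The algorithm knows $\kappa$ and the matrices $A_j$. It can project onto $\mathcal X$ and evaluate $F$, whose norm and Lipschitz constant are at most $d^{O(1)}$. Running time counts these calls, real arithmetic operations, singular value decompositions and Gaussian samples.

## 3 Complexity of semi-random instances

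Theorem 1.1 is a special case of the following result.

**Theorem 3.1.** *Fix $\kappa$ and $\epsilon\in(0,1)$. Let $\mathcal X$ be a convex compact subset of the unit ball and let $F:\mathcal X\to\mathbb R^d$ be monotone, both chosen independently of $g$. Under Assumption 2.4, a randomized algorithm running in time $d^{O(\epsilon^{-6})}$ whp finds $\hat x\in\mathcal X$ with*
$$\langle F(\hat x)-g(\hat x),\,y-\hat x\rangle\ge-\epsilon\qquad\text{for all }y\in\mathcal X .$$

**Intersecting two graphs.** After dividing $F$, $g$ and $\epsilon$ by a constant, we may assume $\kappa'(4)=1$. Fix $\nu\in(0,1/3]$ and put $K=2/\nu$. Let $\Psi(h)\in\mathcal X$ solve the strongly monotone VI with operator $x\mapsto F(x)+\nu x-h$. Projected iteration computes it to any inverse-polynomial accuracy in polynomial time.

Write $\Delta$ for the difference of a quantity at two points. Adding the two defining inequalities gives $\langle\Delta\Psi,\Delta h\rangle\ge\nu\|\Delta\Psi\|^2$. Hence $\Phi(h)=\Psi(h)+\nu h$ satisfies
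$$\|\Delta h\|^2+\|\Delta\Phi\|^2\le K\langle\Delta\Phi,\Delta h\rangle. \tag{1}$$
We call a map *admissible* if it satisfies (1). Such a map is $K$-Lipschitz.

It suffices to find a pair $(x,h)$ with
$$\|x\|\le3,\qquad\|h\|\le4,\qquad\|x-\Phi(h)\|\le\nu,\qquad\|h-g(x)\|\le\nu. \tag{2}$$
Indeed, $\hat x=\Psi(h)$ is then within $5\nu$ of $x$, so $\|\nu\hat x-h+g(\hat x)\|\le(2+5C_0)\nu$. By the definition of $\Psi$, the VI error of $\hat x$ is at most $2(2+5C_0)\nu$. We choose $\nu=\Theta(\epsilon)$ to make this at most $\epsilon/2$, which leaves room for the error in computing $\Psi$.

We first construct a random walk, independent of $g$, that ends near the graph of $\Phi$. We then imitate this walk while staying near the graph of $g$.

### 3.1 A flow on monotone maps

The proofs for this subsection are in Appendix A. The first lemma defines one step of the flow.

**Lemma 3.2.** *Let $\Phi_+$ be admissible, $\delta>0$ and $\sigma\in[0,1]$. There is a map $S:\mathbb R^d\to\mathbb R^{d\times d}$, equal to $I$ when $\sigma=0$, with the following properties. Put*
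$$Y_h=h+\sqrt\delta\,S(h)\xi,\qquad\Phi_-(h)=\mathbb E\,\Phi_+(Y_h),\qquad D(h)=\mathbb E\,\nabla\Phi_+(Y_h),\qquad Z=DS .$$

*(a) $SS^\top=(I+\sigma^2D^\top D)^{-1}$. In particular, $\|S\|\le1$ and $\|Z\|\le\min\{K,1/\sigma\}$.*

*(b) $\mathbb E\langle\Phi_+(Y_h)-\Phi_+(Y_{h'}),\,Y_h-Y_{h'}\rangle\le\langle\Phi_-(h)-\Phi_-(h'),\,h-h'\rangle$.*

*(c) $\Phi_-$ is admissible, and $S$ and $Z$ are $(K/\sqrt\delta)$-Lipschitz with respect to $|\cdot|$.*

Part (a) says that $(S\xi,Z\xi)$ is isotropic on the graph of $D$ in the metric $\|dh\|^2+\sigma^2\|dx\|^2$. Averaging a graph over isotropic tangential steps is a discrete form of mean curvature flow.

Fix an integer $n$, independent of $d$, and a parameter vector
$$\theta=(q,\delta,\sigma_1,\dots,\sigma_{n-1})\in[0,4]\times[n^{-2},5/n]\times[0,1]^{n-1}.$$
Set $\sigma_0=0$ and $\Phi_n=\Phi$. For $k=n-1,\dots,0$, apply Lemma 3.2 to $(\Phi_{k+1},\delta,\sigma_k)$ to obtain $\Phi_k,S_k,D_k,Z_k$. The *ideal walk* starts at $H_0=\sqrt{\kappa(q)}\,\xi_0$ and $X_0=\Phi_0(H_0)$, and moves by
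$$H_{k+1}=H_k+\sqrt\delta\,S_k(H_k)\xi_{k+1},\qquad X_{k+1}=X_k+\sqrt\delta\,Z_k(H_k)\xi_{k+1}.$$
Define
$$q_k=\mathbb E\|X_k\|^2,\qquad p_k=\mathbb E|Z_k(H_k)|^2,\qquad\chi_k=\kappa'(q_k)\,p_k .$$

The steps are linear in the noise, while $\Phi$ need not be smooth. Still, the walk ends near the graph of $\Phi$, with an error that does not depend on $d$.

**Lemma 3.3.** *For every $\theta$ and $k\le n$, we have $\mathbb E\|H_k\|^2\le9$ and $q_k=q_0+\delta\sum_{j<k}p_j\le4$. Moreover,*
$$\mathbb E\|X_n-\Phi(H_n)\|^2\le2K^4\delta .$$

Retraining with $\Phi_0$ will converge when $\chi_0\le1$. Step $k$ of the walk will be compatible with $g$ when $\chi_k=1$. To meet these conditions, we search a uniform grid of mesh $\Theta(\gamma^8)$ on the parameter box, endpoints included. The grid has polylogarithmic size.

**Lemma 3.4.** *Some grid point $\theta$ satisfies the following, up to additive errors $O(\gamma^4)$: $q=(1-\gamma)^2q_0$, $\chi_0\le1$, and either*

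*(i) $\delta=n^{-2}$, or*

*(ii) $\chi_k=1$ for all $0\le k<n$.*

**Lemma 3.5.** *For every grid point and every $k$ and $h$, one can estimate $\Phi_k(h)$, $S_k(h)$ and $Z_k(h)$ with root mean square error $d^{-2}$ in time $d^{O(n)}$. One can also compute a matrix $\hat D$ with $\|\hat D\|\le K$ and $\|\hat D-D_k(h)\|=o_P(1)$, uniformly in $h$.*

### 3.2 Following the flow on the graph of the shift

For a linear shift $A$, a step $(Dw,w)$ preserves the relation $h=Ax$ exactly when $ADw=w$. We therefore need approximate eigenvectors of $AD$ that resemble the ideal steps. The next lemma, proved in Appendix B, supplies them.

**Lemma 3.6.** *Let $\|D\|\le K$ and $\sigma\in[0,1]$. Put $\Sigma=(I+\sigma^2D^\top D)^{-1}$ and $p=\operatorname{tr}D\Sigma D^\top$. There are a number $\omega\ge0$ with $\omega^2=p+O(\gamma)$ and polynomial-time computable matrices $Q(A)\succeq\gamma^2I$ such that $w=Q(A)^{-1/2}\xi$ satisfies the following.*

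*(a) For every matrix $A$, $\mathbb E_\xi\|ADw-\omega w\|^2\le\gamma$.*

*(b) Let $f$ be 1-Lipschitz, let $A$ be Ginibre, and let $d$ be large. With probability at least $1-e^{-d^{3/2}}$ over $A$,*
$$\mathbb E_\xi f(w)=\mathbb Ef(\Sigma^{1/2}\xi)+O(\gamma).$$

*The implied constants depend only on $K$.*

For a polynomial shift we use the normalized Jacobian. Let
$$\Gamma(x)=\nabla\phi(x)^\top\nabla\phi(x)=\kappa'(\|x\|^2)I+\kappa''(\|x\|^2)xx^\top,\qquad A(x)=\nabla g(x)\,\Gamma(x)^{-1/2}.$$
The matrix $O_x=\nabla\phi(x)\Gamma(x)^{-1/2}$ has orthonormal columns. Thus $A(x)=\mathbf AO_x$ is Ginibre for each fixed $x$ with $\kappa'(\|x\|^2)>0$.

**The algorithm.** For each grid point $\theta$, run the following two phases. Use fresh randomness for each estimate and each sample.

1. *Retraining.* Start from a fixed $y_0$ of norm $\sqrt q$. For $t=0,\dots,T$, where $T=\lceil\log^2d\rceil$, estimate $\Phi_0(g(y_t))$ and rescale it to norm $\sqrt q$ to obtain $y_{t+1}$. If the estimate is zero, take $y_{t+1}=y_0$. Set $(x_0,h_0)=(y_T,g(y_T))$.
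2. *Walking.* For $k=0,\dots,n-1$, estimate $D_k(h_k)$ by $\hat D$. Draw $w_k$ from Lemma 3.6 applied to $\hat D$, $\sigma_k$ and $A(x_k)$. Set
$$x_{k+1}=x_k+\sqrt\delta\,\hat Dw_k,\qquad h_{k+1}=h_k+\sqrt\delta\,w_k .$$

Round every pair $(x_k,h_k)$ to $d^{-1}\mathbb Z^{2d}$ when it is formed. This moves it by at most $d^{-1/2}$. Abandon the second phase if $A(x_k)$ is undefined. Finally, test all the pairs obtained and return one that satisfies (2).

We analyze the run for the grid point of Lemma 3.4, which does not depend on $g$. Say that a random pair $(x,h)$ *tracks* $(X_k,H_k)$ if
$$f(x,h)=\mathbb Ef(X_k,H_k)+o_P(1)$$
for every deterministic sequence of 1-Lipschitz functions $f$ on $\mathbb R^{2d}$. The next two lemmas are proved in Appendix C.

**Lemma 3.7.** *We have $x_0=\Phi_0(h_0)+o_P(1)$, and $(x_0,h_0)$ tracks $(X_0,H_0)$.*

**Lemma 3.8.** *In case (ii) of Lemma 3.4, $(x_n,h_n)$ tracks $(X_n,H_n)$, and*
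$$\|g(x_n)-h_n\|\le6C_0K\sqrt\delta+o_P(1).$$

*Proof of Theorem 3.1.* Take $n=\lceil C\nu^{-6}\rceil$ for a large constant $C=C(\kappa)$. By Lemma 3.3, a pair that tracks the ideal walk has $\|x\|\le2+o_P(1)$ and $\|h\|\le3+o_P(1)$.

Consider case (i). The value $\Phi_0(h)$ is the mean of $\Phi(H_n)$ for the walk started at $h$. Hence $\|\Phi_0(h)-\Phi(h)\|\le K\sqrt{n\delta}\le\nu/2$ for all $h$. Also $h_0=g(x_0)+o_P(1)$. By Lemma 3.7, $(x_0,h_0)$ satisfies (2) whp.

In case (ii), tracking and Lemma 3.3 give
$$\|x_n-\Phi(h_n)\|\le K^2\sqrt{10/n}+o_P(1)\le\nu/2+o_P(1).$$
Lemma 3.8 gives $\|g(x_n)-h_n\|\le\nu/2+o_P(1)$. So $(x_n,h_n)$ satisfies (2) whp.

In both cases (2) holds with constant slack, so approximate evaluation of $\Phi$ suffices for the final test. The running time is $d^{O(n)}$ by Lemma 3.5. ∎

### 3.3 Hardness above the threshold

The condition on the adversarial part cannot be relaxed, whatever the size of the random part. The proof is in Appendix D.

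**Proposition 3.9.** *For every $\kappa$ and $\bar\rho>1$ there is an $\epsilon>0$ with the following property. Suppose a polynomial-time algorithm finds an $\epsilon$-stable point, with probability at least $1/2$, on every semi-random instance with squared loss and $\rho_{\rm adv}\le\bar\rho$. Then every problem in PPAD has a randomized polynomial-time algorithm in the same model of computation.*

## 4 Conclusion

At constant accuracy, the threshold for performative stability in the semi-random model depends only on the adversarial part of the feedback. Three questions remain open. Can the running time be polynomial in $1/\epsilon$? Can the algorithm work from the sum $F-g$ alone? Does the theorem extend to losses in which the random shift enters nonlinearly, so that the response map $\Psi$ need not be monotone?

## A Construction and analysis of the flow

### Proof of Lemma 3.2

Fix $h$. For an arbitrary matrix $S$, define
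$$\mathcal Z(S)=\frac d{\sqrt\delta}\,\mathbb E\big[\Phi_+(h+\sqrt\delta S\xi)\,\xi^\top\big].$$
Then $\sqrt\delta\,\mathcal Z(S)\xi$ is the orthogonal projection of $\Phi_+(h+\sqrt\delta S\xi)$ onto the linear functions of $\xi$. For two pairs $(h,S)$ and $(h',S')$, with $Y=h+\sqrt\delta S\xi$, this gives
$$\begin{aligned}
\mathbb E\langle\Delta\Phi_+(Y),\Delta Y\rangle&=\langle\mathbb E\Delta\Phi_+(Y),\Delta h\rangle+\delta\langle\Delta\mathcal Z,\Delta S\rangle,\\
\mathbb E\|\Delta Y\|^2&=\|\Delta h\|^2+\delta|\Delta S|^2,\\
\mathbb E\|\Delta\Phi_+(Y)\|^2&\ge\|\mathbb E\Delta\Phi_+(Y)\|^2+\delta|\Delta\mathcal Z|^2 .
\end{aligned}\tag{3}$$
Taking $h=h'$ shows that $\mathcal Z$ is admissible on the space of matrices.

For invertible $S$, Gaussian integration by parts gives $\mathcal Z(S)=\mathbb E[\nabla\Phi_+(Y)]\,S$. Therefore
$$S^\top\mathcal Z+\mathcal Z^\top S\succeq0,\qquad\mathcal Z^\top\mathcal Z\preceq K^2S^\top S. \tag{4}$$
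By continuity, (4) holds for all $S$.

*A nonexpansive matrix map.* For $\|V\|\le1$, let $R(V)=(2I-V^\top V)^{1/2}$. Take $U=R(V)$ and $U'=R(V')$, and denote midpoints by $\bar U$ and $\bar V$. Subtracting the squares gives
$$\bar U\,\Delta U+\Delta U\,\bar U=-\bar V^\top\Delta V-\Delta V^\top\bar V .$$
Take the inner product with $\Delta U$. Since $\bar U\succeq I$ and $\|\bar V\|\le1$, we get $|\Delta U|\le|\Delta V|$. Extend $R$ to all matrices by first truncating the singular values at 1. Truncation is projection onto a convex set, so $R$ remains nonexpansive.

*Definition of $S(h)$.* Let $\sigma>0$. We solve
$$S+\sigma\mathcal Z(S)=R\big(S-\sigma\mathcal Z(S)\big) \tag{5}$$
by Peaceman–Rachford iteration (Lions and Mercier, 1979). Put $U=S+\sigma\mathcal Z(S)$ and $V=S-\sigma\mathcal Z(S)$. The map $S\mapsto U$ is strongly monotone and Lipschitz, hence bijective. Admissibility of $\mathcal Z$ gives
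$$|\Delta V|^2=|\Delta U|^2-4\sigma\langle\Delta\mathcal Z,\Delta S\rangle\le(1-2\sigma/K)\,|\Delta U|^2 .$$
So $U\mapsto R(V)$ is a contraction, and (5) has a unique solution $S=S(h)$. Write $Z=\mathcal Z(S)$.

*Part (a).* By (4), $U^\top U\succeq V^\top V$. If $V$ had a singular value greater than 1, its unit right singular vector $e$ would satisfy $\|Ue\|=1<\|Ve\|$. Thus $\|V\|\le1$ and $U^\top U+V^\top V=2I$. Equivalently,
$$S^\top S+\sigma^2Z^\top Z=I.$$
By (4), $S$ is invertible, with $\|S^{-1}\|^2\le1+K^2$. Hence $Z=DS$, and (a) follows. We also have $U\succeq I$ and $\|U\|\le\|V\|+2\sigma\|Z\|\le1+2K\sigma$, so
$$\|S-I\|\le3K\sigma. \tag{6}$$

*Parts (b) and (c).* Consider any two solutions of (5), possibly for different $h$, $\Phi_+$, $\delta$ and $\sigma$. The inequality $|\Delta U|\le|\Delta V|$ reads
$$\langle S-S',\,\sigma Z-\sigma'Z'\rangle\le0. \tag{7}$$
For two points $h,h'$ in the same step, this gives $\langle\Delta S,\Delta Z\rangle\le0$. The same holds trivially when $\sigma=0$. The first line of (3) now proves (b). Combining (b) with (1) and the other two lines of (3) gives
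$$\|\Delta h\|^2+\|\Delta\Phi_-\|^2+\delta|\Delta S|^2+\delta|\Delta Z|^2\le K\langle\Delta\Phi_-,\Delta h\rangle .$$
So $\Phi_-$ is admissible, and the right side is at most $K^2\|\Delta h\|^2$. This proves (c). ∎

### Proof of Lemma 3.3

Since $\kappa(4)\le4\kappa'(4)=4$, we have $\mathbb E\|H_k\|^2\le4+n\delta\le9$. The formula for $q_k$ holds because $X_k$ is a martingale.

The sequence $M_k=\Phi_k(H_k)$ is also a martingale, and $X_0=M_0$. Given the past, $X_{k+1}-X_k$ is the orthogonal projection of $M_{k+1}-M_k$ onto the linear functions of $\xi_{k+1}$. Hence
$$q_k\le\mathbb E\|M_n\|^2\le(1+3\nu)^2\le4 .$$

Let $J_k=\nabla\Phi_k(H_k)$. This is defined almost surely, because $\Phi_0$ is smooth and $H_k$ has a density for $k\ge1$. Write $\mathbb E_k$ for expectation given $\xi_0,\dots,\xi_k$, so that $D_k(H_k)=\mathbb E_kJ_{k+1}$.

The increment of the martingale $M-X$ has Jacobian $\sqrt\delta\,(J_{k+1}-D_k)S_k$ with respect to $\xi_{k+1}$. The Poincaré inequality gives
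$$\mathbb E\|M_n-X_n\|^2\le\delta\sum_k\mathbb E|J_{k+1}-\mathbb E_kJ_{k+1}|^2\le\delta\sum_k\mathbb E|J_{k+1}-J_k|^2. \tag{8}$$

*A matrix submartingale.* For an admissible linear map $J$, define a symmetric $2d\times2d$ matrix $W(J)$ by
$$\binom ab^{\!\top}W(J)\binom ab=\max_u\big\{2\langle a,u\rangle+2\langle b,Ju\rangle-\langle u,Ju\rangle\big\}.$$
Up to scaling, this is the Fitzpatrick (1988) function of $J$. The maximum equals
$$(a+J^\top b)^\top\Big(\frac{J+J^\top}2\Big)^{-1}(a+J^\top b). \tag{9}$$
Thus $W(J)$ is positive semidefinite of rank $d$. By (1), $W(J)\preceq KI$.

We claim that
$$E_k:=\mathbb E_kW(J_{k+1})-W(J_k)\succeq0 .$$
Fix a point $h=H_k$ where $\Phi_k$ is differentiable, and a vector $u$. For $t>0$, put
$$u_t=\frac{Y_{h+tu}-Y_h}t,\qquad v_t=\frac{\Phi_{k+1}(Y_{h+tu})-\Phi_{k+1}(Y_h)}t .$$
Then $\mathbb E_ku_t=u$, and $\mathbb E_kv_t\to J_ku$ as $t\to0$. Lemma 3.2(b) gives $\mathbb E_k\langle u_t,v_t\rangle\le\langle u,\mathbb E_kv_t\rangle$.

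Because $S_k$ is Lipschitz, $\|u_t\|$ is at most a multiple of $1+\|\xi\|$, uniformly in $t$. Dominated convergence then gives $v_t-J_{k+1}u_t\to0$ in $L^2$. Consequently,
$$\begin{aligned}
&2\langle a,u\rangle+2\langle b,J_ku\rangle-\langle u,J_ku\rangle\\
&\quad\le\liminf_{t\to0}\mathbb E_k\big[2\langle a,u_t\rangle+2\langle b,J_{k+1}u_t\rangle-\langle u_t,J_{k+1}u_t\rangle\big]\\
&\quad\le\binom ab^{\!\top}\mathbb E_kW(J_{k+1})\binom ab .
\end{aligned}$$
Maximizing over $u$ proves the claim.

*Bounding the variation.* Take $a=-J_k^\top b$. By (9), the quadratic form of $W(J_k)$ vanishes at $(a,b)$. That of $W(J_{k+1})$ is at least $K^{-1}\|(J_{k+1}-J_k)^\top b\|^2$. Sum over an orthonormal basis of vectors $b$. Since $E_k\succeq0$ and $\|J_k\|\le K$, we obtain
$$K^{-1}\,\mathbb E_k|J_{k+1}-J_k|^2\le(1+K^2)\,\frac{\operatorname{Tr}E_k}d .$$
The expectations of the right side telescope, and $0\le\frac1d\operatorname{Tr}W\le K$. Therefore
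$$\sum_k\mathbb E|J_{k+1}-J_k|^2\le K^2(1+K^2)\le2K^4 .$$
Substituting in (8) completes the proof. ∎

### Proof of Lemma 3.4

*Continuity in $\theta$.* Suppose $\|\theta-\theta'\|_\infty\le e\le1$. We show by backward induction that $\Phi_k$, $S_k$ and $Z_k$ change by $O(\sqrt e)$, uniformly in $h$ and $d$.

Assume this for $\Phi_{k+1}$. Orthogonal projection does not increase $L^2$ norms, and $\delta\ge n^{-2}$. So the two maps $\mathcal Z$ differ by $O(\sqrt e)$ on $\{\|S\|\le1\}$. By symmetry, assume $\sigma_k\ge\sigma_k'$.

If $\sigma_k\le\sqrt e$, then $|\Delta S|=O(\sqrt e)$ by (6). Otherwise $\sigma_k'>0$, and admissibility together with (7) gives
$$K^{-1}|\Delta S|^2-O(\sqrt e)\,|\Delta S|\le\langle\Delta S,\Delta Z\rangle\le\frac{\sigma_k-\sigma_k'}{\sigma_k}K|\Delta S|\le K\sqrt e\,|\Delta S| .$$
Again $|\Delta S|=O(\sqrt e)$. The bounds for $Z_k$ and $\Phi_k$ follow.

Drive the two walks by the same noise. By Lemma 3.2(c), they stay within $O(\sqrt e)$ in $L^2$. Thus $q_k$, $p_k$ and $\chi_k$ change by $O(\sqrt e)$. It suffices to satisfy the conditions exactly at some point of the box.

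*A fixed point.* Consider the map
$$q\mapsto(1-\gamma)^2q_0,\qquad\delta\mapsto\delta+\chi_0-1,\qquad\sigma_k\mapsto\sigma_k+\chi_k-1\quad(k\ge1),$$
followed by projection onto the box. By Brouwer's theorem it has a fixed point. There $q=(1-\gamma)^2q_0$, since $q_0\le4$.

For $k\ge1$ we have $\chi_k\le1$. Otherwise $\sigma_k=1$, which gives $p_k\le1$ and hence $\chi_k\le\kappa'(4)=1$. Also, $\chi_k<1$ forces $\sigma_k=0$.

If $\chi_0<1$, then $\delta=n^{-2}$, which is case (i). So assume $\chi_0\ge1$.

Suppose that $\chi_{k-1}\ge1>\chi_k$ for some $k$. Then $\sigma_k=0$, so $S_k=I$ and $Z_k=\nabla\Phi_k$. By Jensen's inequality,
$$p_k=\mathbb E|J_k|^2\ge\mathbb E|D_{k-1}(H_{k-1})|^2\ge p_{k-1}.$$
Since $q_k\ge q_{k-1}$, this gives $\chi_k\ge\chi_{k-1}$, a contradiction. Hence $\chi_k=1$ for all $k\ge1$.

Now every $p_k$ is at least 1, so $n\delta\le q_n\le4$. Thus $\delta$ is below its upper endpoint, which forces $\chi_0=1$. This is case (ii). ∎

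### Proof of Lemma 3.5

We use backward recursion. The map $\Psi_k(h)=\Phi_k(h)-\nu h$ is an average of values of $\Psi$, so it takes values in the unit ball. We project its estimates onto that ball.

Suppose $\Psi_{k+1}$ can be estimated at every point with root mean square error $e$. We have
$$\mathcal Z(S)=\nu S+\frac d{\sqrt\delta}\,\mathbb E\big[\Psi_{k+1}(h+\sqrt\delta S\xi)\,\xi^\top\big].$$
Replace the expectation by an average of $\lceil d/e^2\rceil$ independent estimates. The bias is at most $e/\sqrt\delta$, by the projection property. The variance, in the norm $|\cdot|$, is at most $e^2/\delta$.

If $\sigma_k=0$, then $S=I$. Otherwise $\sigma_k=\Omega(\gamma^8)$, and we iterate the contraction that defines (5). Its factor is at most $1-\sigma_k/K$. Each iteration inverts $S\mapsto S+\sigma_k\mathcal Z(S)$ by the inner iteration
$$S\leftarrow S-(1+K)^{-2}\big(S+\sigma_k\mathcal Z(S)-U\big),$$
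which contracts by a constant factor. Since $\mathcal Z(0)=0$ and $|U|\le\sqrt2$, both iterations start at bounded distance from their limits.

By the triangle inequality in $L^2$, a number of evaluations polynomial in $\log(d/e)$ gives $S_k(h)$ with error $\tilde O(e)$. Further averaging gives $Z_k(h)$ and $\Phi_k(h)$ with error $\tilde O(e)$.

There are constantly many levels, so taking $e=d^{-3}$ at the deepest level suffices. Each level multiplies the cost by $d^{O(1)}$. Finally, form $ZS^{-1}$ from the estimates and truncate its singular values at $K$. (Use 0 if the estimate of $S$ is singular.) This gives the required $\hat D$, because $\|S^{-1}\|=O(1)$ and $\|M\|\le\sqrt d\,|M|$. ∎

## B Sampling approximate eigenvectors

*Proof of Lemma 3.6.* Let $\tau=\max\{\sigma^2,\gamma\}$. Replacing $\sigma^2$ by $\tau$ changes $\Sigma^{1/2}$ and $p$ by $O(\gamma)$, so we may take $\Sigma=(I+\tau D^\top D)^{-1}$. Define
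$$r=\operatorname{tr}\Sigma,\qquad\eta^2=\frac{\gamma^2r}\tau,\qquad s=p+\eta^2,\qquad\omega^2=(1-\gamma^2)s,$$
$$B=\omega I-AD,\qquad Q(A)=\gamma^2I+\eta^{-2}B^\top B .$$
Here $r\ge(1+K^2)^{-1}$, so $\Omega(\gamma^2)\le\eta^2\le\gamma$. Part (a) follows from $B^\top B\preceq\eta^2Q$.

For (b), put $\bar f(A)=\mathbb E_\xi f(Q(A)^{-1/2}\xi)$ and $m=\mathbb Ef(\Sigma^{1/2}\xi)$. We show that $\bar f$ is strongly concentrated, and then find its mean by a change of measure.

*Step 1: concentration.* Let
$$\mathcal H=\begin{pmatrix}\gamma I&-B^\top/\eta\\B/\eta&\gamma I\end{pmatrix}.$$
The matrix $\mathcal H^\top\mathcal H$ is block diagonal with first block $Q$. So the first block of $\mathcal H^{-1}(\xi_0,\xi_1)$ has the law of $w$.

Since $\|\mathcal H^{-1}\|\le1/\gamma$, the resolvent identity gives
$$|\bar f(A)-\bar f(A')|\le\tilde O(1)\,|A-A'| .$$
Thus $\bar f$ is $\tilde O(1/d)$-Lipschitz in the standard Gaussian entries of $\sqrt d\,A$. It follows that
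$$\Pr\big[\,|\bar f(A)-\mathbb E\bar f|>\gamma\,\big]\le e^{-\tilde\Omega(d^2)}. \tag{10}$$
It remains to show that $\mathbb E\bar f=m+O(\gamma)$.

*Step 2: a tilted law.* Let $\mathbb P^*$ be the law on pairs $(A,w)$ whose density is proportional to $\exp(-\frac d2w^\top Q(A)w)$, relative to the Ginibre law times Lebesgue measure.

Given $A$, the vector $w$ has law $N(0,Q^{-1}/d)$. Hence $|f(w)-\bar f(A)|\le\gamma$ whp under $\mathbb P^*$.

The marginal of $A$ has density proportional to $\det Q^{-1/2}$. We always have $Q\succeq\gamma^2I$, and $\|Q\|=\tilde O(1)$ when $\|A\|\le3$. So this density is at most $e^{\tilde O(d)}$, and the event in (10) remains negligible. Therefore
$$|f(w)-\mathbb E\bar f|\le2\gamma\qquad\text{whp under }\mathbb P^*, \tag{11}$$
where $\mathbb E\bar f$ still denotes the Ginibre mean.

*Step 3: the marginal of $w$.* Put $u(w)=(\eta^2+\|Dw\|^2)/s$. For $t>0$, define
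$$\mathcal E_t(w)=\gamma^2\|w\|^2+\log t+\frac{(1-\gamma^2)\|w\|^2}t+\tau s\Big(\frac{u(w)}t-1\Big).$$
For fixed $w$ and Ginibre $A$, the vector $ADw$ is $N(0,\|Dw\|^2I/d)$. Integrating out $A$ shows that the $\mathbb P^*$-density of $w$ is proportional to $\exp(-\frac d2\mathcal E_{u(w)}(w))$.

For fixed $t$, the function $\mathcal E_t$ is quadratic:
$$\mathcal E_t(w)=w^\top\Lambda_tw+\log t+\frac{\gamma^2r}t-\tau s,\qquad\Lambda_t=\frac{\Sigma^{-1}+\gamma^2(t-1)I}t .$$
Let $I_t=\int e^{-d\mathcal E_t/2}\,dw$. Using $1+c(t-1)\ge t^c$ for $c\in[0,1]$, we get
$$\begin{aligned}
-\frac2d\log\frac{I_t}{I_1}&=\operatorname{tr}\log\big(I+\gamma^2(t-1)\Sigma\big)+\gamma^2r\Big(\frac1t-1\Big)\\
&\ge\gamma^2r\Big(\log t+\frac1t-1\Big).
\end{aligned}\tag{12}$$

The law $N(0,\Sigma/d)$ has density $e^{-d\mathcal E_1/2}/I_1$. Under this law, with probability at least $1/2$, we have $\|w\|\le2$ and $u(w)=1+\tilde O(d^{-1/2})$. On that event $\mathcal E_{u(w)}(w)-\mathcal E_1(w)=\tilde O(d^{-1/2})$. So the normalizing constant of the marginal is at least $I_1e^{-\tilde O(\sqrt d)}$.

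Let $t_j=e^{j/d}$ for $j\in\mathbb Z$. Each $w$ has an index $j$ with $u(w)\le t_j\le e^{1/d}u(w)$, and then $\mathcal E_{t_j}(w)\le\mathcal E_{u(w)}(w)+1/d$. By (12), the marginal of $w$ is therefore dominated by the measure
$$e^{\tilde O(\sqrt d)}\sum_{j\in\mathbb Z}\exp\Big(-\frac{d\gamma^2r}2\Big(\frac jd+e^{-j/d}-1\Big)\Big)\,N\big(0,\Lambda_{t_j}^{-1}/d\big).$$

We have $y+e^{-y}-1=\Omega(\gamma|y|)$ for $|y|\ge\gamma$. So the terms with $|j|>\gamma d$ have total mass $e^{-\tilde\Omega(d)}$.

Each of the remaining $O(d)$ terms has $\|\Lambda_{t_j}^{-1/2}-\Sigma^{1/2}\|=O(\gamma)$. Under the corresponding Gaussian law, $f(w)=m+O(\gamma)$ except with probability $e^{-\tilde\Omega(d)}$.

Hence $f(w)=m+O(\gamma)$ whp under $\mathbb P^*$. Comparing with (11) gives $\mathbb E\bar f=m+O(\gamma)$. ∎

## C Analysis of the algorithm

### Proof of Lemma 3.7

We use Gaussian conditioning, as in Bolthausen (2014). The first phase accesses $\mathbf A$ only through the adaptive queries $\phi(y_0),\dots,\phi(y_T)$. Apply Gram–Schmidt to these queries, adding a new orthogonal direction whenever a query is linearly dependent on earlier ones.

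Each direction is determined before its image is seen. So the images form a $d\times(T+1)$ matrix $\Xi$ with independent $N(0,1/d)$ entries. Moreover, $g(y_t)=\Xi c_t$, where $\langle c_s,c_t\rangle=\kappa(\langle y_s,y_t\rangle)$ and $\|c_t\|\le2$.

Let $f$ be $O(1)$-Lipschitz on $\mathbb R^{2d}$. Apply Gaussian concentration on a $1/d$-net of coefficient pairs, which has size $e^{\tilde O(1)}$, and use $\|\Xi\|\le3$. Whp,
$$\sup_{\|c\|,\|c'\|\le2}\big|f(\Xi c,\Xi c')-\mathbb Ef(\Xi c,\Xi c')\big|\le d^{-1/4}. \tag{13}$$
Also, whp all estimates in this phase have error at most $1/d$.

First apply (13) to $\|\Phi_0(h)\|$. Its mean at $H_0$ is $\sqrt{q_0}+O(d^{-1/2})$. Since $\sqrt q=(1-\gamma)\sqrt{q_0}+O(\gamma^2)$, we get
$$y_{t+1}=(1-\gamma)\Phi_0(g(y_t))+O(\gamma^2). \tag{14}$$

Next, fix $y,y'$ of norm $\sqrt q>0$, and let $c=\kappa(\langle y,y'\rangle)/\kappa(q)\in[-1,1]$. Let $b_j$ be the squared $L^2$ norm of the degree-$j$ Hermite component of $\Phi_0(H_0)$. Since $\sigma_0=0$, we have $\nabla\Phi_0=Z_0$, and so $\sum_jjb_j=\kappa(q)p_0$. Hence
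$$\begin{aligned}
\mathbb E\|\Phi_0(g(y))-\Phi_0(g(y'))\|^2&=2\sum_jb_j(1-c^j)\\
&\le2(1-c)\,\kappa(q)\,p_0\\
&\le\kappa'(q)\,p_0\,\|y-y'\|^2 .
\end{aligned}$$
The last step uses $|\kappa'|\le\kappa'(q)$ on $[-q,q]$. The resulting bound is trivial when $q=0$.

By Lemma 3.4, $\kappa'(q)p_0\le1+O(\gamma^4)$. Apply (13) to $\|\Phi_0(h)-\Phi_0(h')\|$ and use (14). This gives
$$\|y_{t+2}-y_{t+1}\|\le(1-\gamma)\|y_{t+1}-y_t\|+O(\gamma^2).$$
Thus $\|y_{T+1}-y_T\|=O(\gamma)$, and (14) yields $x_0=\Phi_0(h_0)+o_P(1)$. Tracking follows by applying (13) to $h\mapsto f(\Phi_0(h),h)$. ∎

### Proof of Lemma 3.8

*Tracking.* Define
$$\mathcal P_kf(x,h)=\mathbb Ef\big(x+\sqrt\delta Z_k(h)\xi,\;h+\sqrt\delta S_k(h)\xi\big).$$
By Lemma 3.2(c), $\mathcal P_k$ increases Lipschitz constants by at most a constant factor. By the Poincaré inequality and induction, every $O(1)$-Lipschitz function of $(X_k,H_k)$ has variance $O(1/d)$.

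Suppose that $(x_k,h_k)$ tracks $(X_k,H_k)$. Then
$$\|x_k\|^2=q_k+o_P(1),\qquad|Z_k(h_k)|^2=p_k+o_P(1). \tag{15}$$
We also have $\kappa'(q_k)\ge\chi_k/K^2$. So whp $(x_k,h_k)$ belongs to
$$\mathcal N=\Big\{(x,h)\in d^{-1}\mathbb Z^{2d}:\ \|x\|\le3,\ \|h\|\le4,\ \kappa'(\|x\|^2)\ge\frac1{2K^2}\Big\}.$$
This set has $e^{O(d\log d)}$ elements. Whp, $\|A(x)\|=O(1)$ throughout $\mathcal N$.

Fix the random seed used to estimate $D_k$. Then $\hat D$ is a deterministic function of $h$. For each $(x,h)\in\mathcal N$, apply Lemma 3.6(b) with the Ginibre matrix $A(x)$ to the three functions
$$f\big(x+\sqrt\delta\hat Dw,\;h+\sqrt\delta w\big),\qquad\|w\|,\qquad\|\hat Dw\| .$$
By a union bound, whp the conclusions hold at every point of $\mathcal N$. In particular they hold at $(x_k,h_k)$, regardless of how that pair depends on $g$.

The seed is independent of $h_k$, so $\|\hat D-D_k(h_k)\|=o_P(1)$. By Lemma 3.2(a), the pairs $(D\Sigma^{1/2}\xi,\Sigma^{1/2}\xi)$ and $(Z\xi,S\xi)$ have the same law. Finally, the conditional covariance of $w_k$ has norm $\tilde O(1/d)$, so Lipschitz functions of $w_k$ concentrate. Together these facts give
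$$f(x_{k+1},h_{k+1})=\mathcal P_kf(x_k,h_k)+o_P(1)=\mathbb Ef(X_{k+1},H_{k+1})+o_P(1).$$
This proves tracking by induction from Lemma 3.7. With $v_k=\sqrt\delta\hat Dw_k$, we have also shown that
$$\|w_k\|\le1+o_P(1),\qquad\|v_k\|^2=\delta p_k+o_P(1). \tag{16}$$

*First-order terms.* Taylor's formula gives
$$g(x_{k+1})-g(x_k)=\nabla g(x_k)v_k+N_k+R_k+o_P(1),$$
where $N_k=\frac12\nabla^2g(x_k)[v_k,v_k]$ and $\|R_k\|\le C_0\|v_k\|^3$.

Condition on $g$, the past and the seed. Then $v_k$ is a centered Gaussian whose covariance $C_k$ has norm $\tilde O(1/d)$. Hence $\langle x_k,v_k\rangle=o_P(1)$, and
$$\Gamma(x_k)^{1/2}v_k=\sqrt{\kappa'(q_k)}\,v_k+o_P(1).$$
By Lemma 3.6(a), (15) and (16),
$$\nabla g(x_k)v_k=\sqrt{\kappa'(q_k)p_k}\,\sqrt\delta\,w_k+o_P(1)=h_{k+1}-h_k+o_P(1),$$
where the last step uses $\chi_k=1+o(1)$. Summing over $k$ gives
$$g(x_n)-h_n=\sum_kN_k+\sum_kR_k+o_P(1). \tag{17}$$

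*Second-order terms.* We show that the vectors $N_k$ are nearly orthogonal. The conditional mean of $N_k$ is $\mathbf Ay$, where $y=\frac12\nabla^2\phi(x_k)[C_k]$.

The degree-$j$ block of $y$ is a sum of boundedly many permuted multiples of $C_k\otimes x_k^{\otimes(j-2)}$. The Frobenius norm of $C_k$ is $\tilde O(d^{-1/2})$. Hence $\|y\|=\tilde O(d^{-1/2})$.

Fix the seed and a state $(x,h)\in\mathcal N$. Then $y$ depends on $\mathbf A$ only through $A(x)=\mathbf AO_x$. Write $y=O_xy'+y^\perp$, with $y^\perp$ orthogonal to the range of $O_x$. The first part contributes at most $\|A(x)\|\,\|y\|=o(1)$ to $\|\mathbf Ay\|$.

Given $A(x)$, the vector $\mathbf Ay^\perp$ is $N(0,\|y^\perp\|^2I/d)$. Its norm exceeds $\gamma$ with probability $e^{-\tilde\Omega(d^2)}$. A union bound over $\mathcal N$ shows that the conditional mean of $N_k$ is $o_P(1)$.

For $j<k$, the inner product $\langle N_j,N_k\rangle$ is conditionally a quadratic form in $v_k$ whose matrix has norm $O(1)$. Its conditional mean is $o_P(1)$, and its conditional variance is $\tilde O(1/d)$. Hence $\langle N_j,N_k\rangle=o_P(1)$.

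Now use (16), together with $p_k\le K^2$ and $\sum_k\delta p_k\le4$:
$$\Big\|\sum_kN_k\Big\|^2\le C_0^2\sum_k(\delta p_k)^2+o_P(1)\le4C_0^2K^2\delta+o_P(1),$$
$$\sum_k\|R_k\|\le C_0\sum_k(\delta p_k)^{3/2}+o_P(1)\le4C_0K\sqrt\delta+o_P(1).$$
Substituting in (17) completes the proof. ∎

## D PPAD-hardness of semi-random instances

We use the following theorem, stated after rescaling the cube to diameter 1.

**Theorem D.1 (Rubinstein, 2016).** *There are constants $C_1,\epsilon_1>0$ for which the following problem is PPAD-hard. Given a circuit computing a map $\mathcal T$ from $[0,m^{-1/2}]^m$ to itself that is $C_1$-Lipschitz in the Euclidean norm, find $x$ with $\|\mathcal T(x)-x\|\le\epsilon_1$.*

*Proof of Proposition 3.9.* Let $d=m^2$, and let $\mathcal X$ be this cube, placed in the first $m$ coordinates of $\mathbb R^d$. Following the damping reduction of Anagnostides et al. (2026a), let $\mathcal D_0(x)$ be the point mass at
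$$(1-t)x+t\,\mathcal T(x),\qquad t=\min\{1,(\bar\rho-1)/C_1\}.$$
With $\ell_0=\frac12\|x-z_0\|^2$, we have $\rho_{\rm adv}\le\bar\rho$ and $F(x)=t(x-\mathcal T(x))$. Draw $g$ and run the assumed algorithm with $\epsilon=t\epsilon_1^2/2$.

Restricting both the input and the output of $g$ to the first $m$ coordinates gives $\sqrt{m/d}$ times an $m$-dimensional Gaussian shift. So, whp, $\langle g(x),y-x\rangle=o(1)$ uniformly over $x,y\in\mathcal X$.

If $x$ is $\epsilon$-stable, taking $y=\mathcal T(x)$ in Definition 2.1 gives
$$t\,\|\mathcal T(x)-x\|^2\le\epsilon+o(1).$$
For large $m$, the point $x$ is therefore an $\epsilon_1$-fixed point of $\mathcal T$. This can be verified, so repetition amplifies the success probability. ∎
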